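\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{rmk}{Remark}
\newproof{proof}{Proof}

\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bo{\boldsymbol{o}}
\def\bs{\boldsymbol{s}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\eu{\mathrm{e}}
\def\Ex{\mathbb{E}}
\def\tB{\textbf{M$k$B}}

\begin{document}
\begin{frontmatter}

\title{Approximation thresholds for $k$-submodular maximization subject to a knapsack constraint on overlapping bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xiao, Liu, Zhou and Li obtained the greedy ratios $\frac12(1-\eu^{-2})$ and $\frac13(1-\eu^{-3})$ for monotone and non-monotone $k$-submodular maximization under a knapsack constraint. Both have since been improved. We show that they are the exact worst-case ratios of the greedy algorithm when the budget buys overlapping bundles of elements. In this model, for monotone functions, fixed $k\ge2$ and bundles of arbitrarily large constant size, the polynomial-time approximation threshold is $\frac1q(1-\eu^{-q})$ with $q=2-\frac1k$, unless $\mathrm{NP}=\mathrm{RP}$. Hence $\frac12(1-\eu^{-2})$ is the best ratio valid for all $k$. For bundles of unrestricted size the threshold is $\frac1q(1-\eu^{-1})$. For non-monotone functions we obtain $0.385$ for constant size and $\frac12(1-\eu^{-1})-\varepsilon$ for unrestricted size. Under the same assumption, the latter is optimal for $k=2$ and as $k\to\infty$.
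\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $E$ be a set of $n$ elements, let $k\ge2$, and write $[k]=\{1,\dots,k\}$. We view a $k$-tuple of disjoint subsets of $E$ as a \emph{labeling} $\bx\in(k+1)^E:=\{0,1,\dots,k\}^E$, with support $P(\bx)=\{e:\bx_e\neq0\}$. The labeling $\bx\sqcap\by$ keeps the labels on which $\bx$ and $\by$ agree. The labeling $\bx\sqcup\by$ keeps the nonzero labels of both, except that an element with two different nonzero labels gets $0$. We call $f:(k+1)^E\to\mathbb{R}_+$ \emph{$k$-submodular} when
\[
f(\bx)+f(\by)\ge f(\bx\sqcup\by)+f(\bx\sqcap\by)\qquad\text{for all }\bx,\by.
\]
Write $\bx\preceq\by$ if $\by$ agrees with $\bx$ on $P(\bx)$. In the \emph{monotone} case $f$ is nondecreasing in this order. In the \emph{non-monotone} case this is not assumed. Algorithms access $f$ through a value oracle.

Xiao, Liu, Zhou and Li~\cite{XLZL} studied the maximization of $f$ when each element has a cost and the support must fit a budget. They proved that partial enumeration followed by density greedy has ratio $\frac12(1-\eu^{-2})\approx0.432$ in the monotone case, improving the bound $\frac12(1-\eu^{-1})$ of~\cite{TWC}, and ratio $\frac13(1-\eu^{-3})\approx0.317$ in the non-monotone case. For that problem, the best ratio valid for all $k$ is now known to be $\frac12$ in both cases~\cite{CCG,ITY,W}.

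The analysis in~\cite{XLZL}, however, needs less than its successors. When the algorithm relabels an optimal element, the later proofs use the fact that the rest of the optimum becomes cheaper. The proof in~\cite{XLZL} does not use this fact, and the fact fails when costs are shared. In sensor placement, for instance, the budget may pay for base stations. Each station serves several locations, and a served location holds one sensor of one of $k$ types, however many stations reach it. We ask how far the ratios of~\cite{XLZL} can be improved in this setting.

\textbf{Our contributions.}
Let $\mathcal B$ be an explicit family of \emph{bundles} $B\subseteq E$ with positive integer costs $c_B$, and let $L$ be an integer budget. We study the following problem, denoted by \tB:
\[
\max_{\bx\in(k+1)^E,\ \mathcal F\subseteq\mathcal B} f(\bx)\quad{\rm s.t.}\quad P(\bx)\subseteq\bigcup_{B\in\mathcal F}B,\quad \sum_{B\in\mathcal F}c_B\le L.
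\]
Let $d$ be the largest size of a bundle. The case $d=1$ is the problem of~\cite{XLZL}. Our hardness results concern large $d$ and do not apply to $d=1$. Put
\[
q=2-\tfrac1k .
\]
All hardness statements below assume $\mathrm{NP}\ne\mathrm{RP}$, and ratios of randomized algorithms are in expectation.

\begin{itemize}
\item For monotone $f$ and fixed $k$ and $d$, the ratio $\frac1q(1-\eu^{-q})-\varepsilon$ is achievable in randomized polynomial time. The ratio $\frac1q(1-\eu^{-q})+\varepsilon$ is not, once $d$ exceeds a constant depending on $\varepsilon$ (Theorems~\ref{th-hard} and~\ref{th-mon}). Letting $k$ grow, the constant $\frac12(1-\eu^{-2})$ of~\cite{XLZL} is the best one valid for all fixed $k$ and $d$.
\item For every $k\ge2$ and every fixed enumeration depth $w\ge1$, the bundle version of the greedy algorithm has worst-case ratios exactly $\frac12(1-\eu^{-2})$ and $\frac13(1-\eu^{-3})$, the worst case being over all $d$ (Theorem~\ref{th-greedy}).
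\item For monotone $f$ and unrestricted $d$, the threshold is $\frac1q(1-\eu^{-1})$, which tends to the constant of~\cite{TWC}. For non-monotone $f$ and unrestricted $d$ we achieve $\frac12(1-\eu^{-1})-\varepsilon$, which is optimal for $k=2$ and as $k\to\infty$ (Theorems~\ref{th-hard} and~\ref{th-large}).
\item For non-monotone $f$ and fixed $d$ we achieve $0.385$ (Theorem~\ref{th-non}). Thus $\frac13(1-\eu^{-3})$ limits the greedy algorithm but not the problem. We do not determine the threshold in this case: the best ratio valid for all $k$ lies between $0.385$ and $\frac12(1-\eu^{-2})$.
\end{itemize}

The constants have a simple source. Overlaps can confine an algorithm to a $1-\eu^{-1}$ fraction of the elements. Uninformed labels on a fraction $t$ can be worth only
\[
G_p(t)=\frac{1-(1-t)^p}{p}
\]
of the optimum, for a suitable exponent $p$, and $G_p(1-\eu^{-1})=\frac1p(1-\eu^{-p})$. The main work is to match this for each fixed $k$. The algorithm must hedge over the labels of interacting elements without giving up the rate of progress of the greedy algorithm. Lemma~\ref{lem-game} shows that this is possible.

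\textbf{Related work.}
Without constraints, Iwata, Tanigawa and Yoshida~\cite{ITY} achieved $\frac1q$ in the monotone case and $\frac12$ in the non-monotone case, and proved an oracle bound of $\frac{k+1}{2k}$. Chen~\cite{C} sharpened that bound to $\frac1q$. Our monotone hardness result combines the hard function of~\cite{C} with the coverage instances of Feige~\cite{F98}. The variant for $k=2$ is modeled on~\cite{FMV}.

For $d=1$, Wang~\cite{W} showed that greedy with one guessed element has ratios $\frac12$ and $\frac13$, and we borrow his choice of the guess. Chen et al.~\cite{CCG} reached $\frac12$ for non-monotone functions by a random greedy algorithm. The potential in Section~\ref{sec-rand} has the same form as theirs. The ratio $\frac12-\varepsilon$ is known for any fixed number of knapsack constraints~\cite{CGJY,ZHW}.

With a single label, bundles appear in budgeted maximum coverage~\cite{KMN} and its submodular generalizations~\cite{CDMV}. In that case a monotone submodular function of the covered elements is monotone submodular in the bundles, so the ratio $1-\eu^{-1}$ of~\cite{S} applies for every $d$. We are not aware of earlier work on bundles for $k\ge2$.

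\section{Preliminaries}
For $S\subseteq E$, let $\bx|_S$ keep only the labels in $S$, and let $\bx\setminus S=\bx|_{E\setminus S}$. For labelings with disjoint supports write $\bx+\ba=\bx\sqcup\ba$ and $f(\ba\mid\bx)=f(\bx+\ba)-f(\bx)$. \emph{Overwriting} $\bv$ by $\ba$ gives $\bv\triangleleft\ba=(\bv\setminus P(\ba))+\ba$. The empty labeling is $\varnothing$, and $t_+=\max\{t,0\}$.

Let $\Delta_{e,i}f(\bx)$ be the gain from giving label $i$ to $e\notin P(\bx)$. \emph{Orthant submodularity} means that this gain is nonincreasing in $\bx$. \emph{Pairwise monotonicity} means that $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ whenever $i\ne j$.

\begin{lemma}[\cite{WZ}]\label{lem-wz}
For $k\ge2$, $k$-submodularity is equivalent to orthant submodularity together with pairwise monotonicity.
\end{lemma}

We use three consequences of Lemma~\ref{lem-wz} and the definition.
\begin{itemize}
\item[(P1)] If $\bx\preceq\by$ and $P(\ba)\cap P(\by)=\varnothing$, then $f(\ba\mid\by)\le f(\ba\mid\bx)$. In particular, $f(\bb^1+\dots+\bb^r\mid\bx)\le\sum_jf(\bb^j\mid\bx)$.
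\item[(P2)] If $\ba,\ba'$ have the same support, disjoint from $P(\by)$, and differ everywhere on it, then $f(\ba\mid\by)+f(\ba'\mid\by)\ge0$.
\item[(P3)] A labeling can be extended to any larger support without decreasing $f$.
\end{itemize}

Set $\bar q=q$ in the monotone case and $\bar q=2$ in the non-monotone case.

\begin{lemma}[\cite{ITY}]\label{lem-ity}
There is a randomized polynomial-time procedure $\textsc{Label}(\bs,A)$ which, for $A\subseteq E\setminus P(\bs)$, returns $\ba$ with $P(\ba)=A$ such that
\[
\Ex[f(\bv)-f(\bv\triangleleft\ba)]\le(\bar q-1)\,\Ex f(\ba\mid\bs)\qquad\text{for every }\bv\succeq\bs.
\]
\end{lemma}

The procedure is the randomized greedy algorithm of~\cite{ITY}, and the bound is the sum of the one-element inequalities proved there. Those assume that $\bv$ labels all of $A$. By (P3) this is no restriction.

\begin{lemma}[{\cite[proof of Theorem 5.3]{F98}}]\label{lem-feige}
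For every $\delta>0$ there is $d$ such that the following is NP-hard. Given a family $\mathcal S$ of subsets of $U$, each of size at most $d$, and an integer $K$, distinguish between
\begin{itemize}
\item[] \textsc{Yes}: some $K$ sets cover $U$;
\item[] \textsc{No}: any $K$ sets cover at most $(1-\eu^{-1}+\delta)|U|$ points.
\end{itemize}
\end{lemma}

The constant set size is recorded in~\cite[Section 2.1]{F02} and~\cite[Theorem 6.15]{BCM}.

Throughout, $\bo$ is an optimal labeling. We split it into \emph{pieces} $\bo=\bo^1+\dots+\bo^r$, where $P(\bo^j)\subseteq B_j$ and $\sum_jc_{B_j}\le L$.

\section{Lower bounds for \tB}
All our examples come from one family of functions. Fix $0<\delta<1$. For $x,y\ge0$ with $x+y\le1$, define
\[
H(x,y)=G_p(t)+(x+y-t)(1-t)^{p-1},\qquad t=\min\{x+y,\ \delta+\kappa y\},
\]
where $(p,\kappa)$ is one of
\[
{\rm(a)}\ \bigl(q,\tfrac{k}{k-1}\bigr),\qquad{\rm(b)}\ (2,1),\qquad{\rm(c)}\ (2,2),\qquad{\rm(d)}\ (3,1).
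\]
Up to normalization, (a) is the function of Chen~\cite{C}. From the definition, $0\le H\le1$, $H(1,0)\ge1-3\delta$, and
\begin{equation}\label{eq-flat}
H(x,y)=G_p(x+y)\qquad\text{if }x-(\kappa-1)y\le\delta.
\end{equation}

\begin{lemma}\label{lem-kernel}
For each element, declare each label good or bad. Let $f(\bx)=H(x,y)$, where $x$ and $y$ are the fractions of all elements to which $\bx$ gives a good and a bad label, respectively. In cases {\rm(a)} and {\rm(b)}, $f$ is monotone and $k$-submodular. In cases {\rm(c)} and {\rm(d)}, $f$ is $k$-submodular provided each element has exactly one bad label.
\end{lemma}

\begin{proof}
Let $\alpha=1-x-y$ and $\beta=x+y-t=(x-(\kappa-1)y-\delta)_+$, so that $1-t=\alpha+\beta$. Differentiation gives $H_x=(\alpha+\beta)^{p-1}$, and $H_y$ equals
\[
{\rm(a)}\ \alpha(\alpha+\beta)^{q-2},\qquad{\rm(b)}\ \alpha,\qquad{\rm(c)}\ \alpha-\beta,\qquad{\rm(d)}\ \alpha^2-\beta^2.
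\]
These formulas hold for both $\beta=0$ and $\beta>0$. They are continuous, with (a) read as $0$ when $\alpha+\beta=0$.

We check that both derivatives are nonincreasing in $x$ and in $y$. For $H_x$ this holds because $t$ is nondecreasing. Where $\beta=0$ we have $H_y=H_x$. Where $\beta>0$, cases (b) and (d) are immediate, and in (c) we have $H_y=1-2x+\delta$. In (a), $\alpha+\beta$ does not depend on $x$, and
\[
H_{yy}=-(\alpha+\beta)^{q-3}\Bigl(\alpha+\beta-\frac{\alpha}{k-1}\Bigr)\le0.
\]

Every marginal gain of $f$ is an integral of $H_x$ or $H_y$ over a segment of length $1/n$. Hence $f$ is orthant submodular. In (a) and (b) both derivatives are nonnegative. In (c) and (d), we have $H_x\ge0$ and $H_x+H_y\ge0$. The gain from a good label is therefore nonnegative, and it remains to treat the sum of the gains from a good and the bad label.

For this, write $H(x,y)=G_p(x+y)+J$. Direct expansion gives $J=\beta^2/2$ in (c) and $J=\alpha\beta^2+\frac23\beta^3$ in (d). Let $\xi=1/n\le\alpha$. In (c), $J$ is a convex function of $x-y$, which the two labels change by $+\xi$ and $-\xi$. So the two changes of $J$ have a nonnegative sum, and $G_p$ is increasing. In (d), if $\beta=0$, then $J$ cannot decrease. If $\beta>0$, the two gains are $\xi(\alpha+\beta)^2$ and $\int_0^\xi((\alpha-u)^2-\beta^2)\,du\ge-\xi\beta^2$, whose sum is nonnegative. Lemma~\ref{lem-wz} completes the proof. \qed
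\end{proof}

\begin{theorem}\label{th-hard}
Fix $\varepsilon>0$. Consider either the monotone case with a fixed $k\ge2$, or the non-monotone case with $k=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm for \tB\ with unit costs has ratio

{\rm(I)} $\frac1{\bar q}(1-\eu^{-\bar q})+\varepsilon$ for bundles of size at most a certain constant $d(\varepsilon)$;

{\rm(II)} $\frac1{\bar q}(1-\eu^{-1})+\varepsilon$ for bundles of unrestricted size.
\end{theorem}

\begin{proof}
Suppose an algorithm has the stated ratio, written $\rho+\varepsilon\le1$. Let $\delta=\varepsilon/8$ and take $(U,\mathcal S,K)$ from Lemma~\ref{lem-feige}. We may assume that $N=|U|$ is large.

The ground set consists of blocks of $N$ elements. For (I), $E=U$ is a single block and $\mathcal B=\mathcal S$. For (II), $E=U\times[N]$, the blocks are the sets $\{u\}\times[N]$, and the bundles are the sets $S\times[N]$ with $S\in\mathcal S$. In both cases $L=K$.

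Use $H$ with $(p,\kappa)=(\bar q,\frac k{k-1})$, which is case (a) or (c). For $\sigma\in[k]^E$, declare $\sigma_e$ the only good label of $e$. Apply Lemma~\ref{lem-kernel} to each block, and let $f_\sigma$ be the average of the resulting functions. Let $f_0(\bx)$ be the average over the blocks of $G_{\bar q}(j/N)$, where $j$ counts the labeled elements of the block. This function is monotone and $k$-submodular. We postpone the question of numerical precision.

The reduction runs the algorithm on $f_0$. It accepts if the purchased sets cover more than $(1-\eu^{-1}+\delta)N$ points of $U$, so it never accepts a \textsc{No} instance. When it rejects, the output has $f_0$-value at most $G_{\bar q}(1-\eu^{-1}+\delta)$ in (I), and at most $(1-\eu^{-1}+\delta)/\bar q$ in (II). Both are at most $\rho+\delta$.

Now take a \textsc{Yes} instance and a uniformly random $\sigma$. The labeling $\sigma$ is feasible and $f_\sigma(\sigma)\ge1-3\delta$. Fix any $\bx$. By~(\ref{eq-flat}), $f_\sigma(\bx)=f_0(\bx)$ unless some block with $j$ labeled elements has more than $j/k+\delta N/2$ good labels. By Hoeffding's inequality this has probability at most $N\eu^{-\delta^2N/2}$.

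For fixed coins, the run on $f_0$ involves polynomially many queries and one output, none depending on $\sigma$. With probability $1-o(1)$, the two functions agree on all of them, and then the run on $f_\sigma$ is identical. The expected $f_0$-value of the output on $f_0$ is therefore at least
\[
(\rho+\varepsilon)(1-3\delta)-o(1)\ge\rho+4\delta.
\]
So the reduction accepts with probability at least $\delta$, and $\mathrm{NP}=\mathrm{RP}$.

Finally, we make the oracle rational. In both $f_\sigma$ and $f_0$, replace the value $V$ of each block by
\[
N^{-3}\bigl(\lfloor N^3V\rfloor+j(2N+1-j)\bigr).
\]
The added term has increments at least $2$ and second differences $-2$. It thus absorbs the rounding errors in the one-step inequalities for orthant submodularity and pairwise monotonicity. Monotonicity is preserved, and values change by $O(1/N)$. The rounded $f_0$ can be computed in polynomial time by comparing $k$-th powers of rationals. The reduction never evaluates $f_\sigma$. \qed
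\end{proof}

\section{The greedy algorithm for \tB}
Algorithm~\ref{alg-greedy} is the algorithm of~\cite{XLZL} with bundles in place of elements, except that it extends every seed of size at most $w$. It runs in polynomial time for fixed $w$ and $d$. In this section, $p=2$ in the monotone case and $p=3$ in the non-monotone case.

\begin{algorithm}[htb]
\caption{Greedy algorithm for \tB\ with depth $w$}\label{alg-greedy}
\begin{algorithmic}[1]
\FOR{each affordable family $\mathcal F$ of at most $w$ bundles and each $\bs$ with $P(\bs)\subseteq\bigcup\mathcal F$}
\STATE start a new run and buy $\mathcal F$
\WHILE{some bundle $B\not\subseteq P(\bs)$ fits the remaining budget}
\STATE among such $B$ and all $\ba$ with $P(\ba)=B\setminus P(\bs)$, maximize $f(\ba\mid\bs)/c_B$
\STATE buy $B$ and set $\bs\gets\bs+\ba$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} the best solution found
\end{algorithmic}
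\end{algorithm}

The next lemma adapts the argument of~\cite{XLZL}, with the seed chosen as in~\cite{W}.

\begin{lemma}\label{lem-guar}
For $w\ge1$, Algorithm~\ref{alg-greedy} has ratio at least $\rho=\frac1p(1-\eu^{-p})$.
\end{lemma}

\begin{proof}
By (P3), greedy gains are nonnegative. If $r\le1$, then $\bo$ is a seed, so assume $r\ge2$. Let $\bo^1$ be the piece of largest value, and let $B_2$ be the most expensive of $B_2,\dots,B_r$. Put $R=\sum_{j\ge3}c_{B_j}$ and $\bv^0=\bo\setminus P(\bo^2)$. By (P1), $f(\bv^0)\ge f(\bo)-f(\bo^1)$. Follow the run from the seed $\bo^1$. Start with $\bv=\bv^0$ and overwrite $\bv$ by each chosen $\ba$, so that $\bv\succeq\bs$ always.

Consider one step, with $A=P(\ba)$ and $\bu=\bv\setminus A$. Then
\[
f(\bv)-f(\bv\triangleleft\ba)=f(\bv|_A\mid\bu)-f(\ba\mid\bu).
\]
By (P1), (P3) and the greedy choice, $f(\bb\mid\bu)\le f(\ba\mid\bs)$ whenever $P(\bb)\subseteq A$. This bounds the first term. The term $-f(\ba\mid\bu)$ is at most $0$ in the monotone case, and at most $f(\ba\mid\bs)$ in general by (P2). So $f(\bv)$ drops by at most $p-1$ times the gain. Summing over the steps,
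\[
Z:=f(\bv^0)-f(\bo^1)-p\bigl(f(\bs)-f(\bo^1)\bigr)\le f(\bv)-f(\bs).
\]

While the run has spent less than $R$ after the seed, each of $B_3,\dots,B_r$ fits the remaining budget. If the run halts in this period, or if $R=0$, then $\bv=\bs$ and $Z\le0$. Otherwise (P1) and (P3) give $Z\le R\theta$, where $\theta$ is the chosen density. A step of cost $c$ lowers $Z$ by $pc\theta$, so it multiplies $Z_+$ by at most $\eu^{-pc/R}$. Thus the final $Z$ is at most $\eu^{-p}$ times the initial $Z_+$, and
\[
f(\bs)\ge f(\bo^1)+\rho\bigl(f(\bv^0)-f(\bo^1)\bigr)\ge\rho f(\bo)+(1-2\rho)f(\bo^1)\ge\rho f(\bo).
\]
\qed
\end{proof}

\begin{theorem}\label{th-greedy}
For every $k\ge2$ and $w\ge1$, and under any tie-breaking, the worst-case ratio of Algorithm~\ref{alg-greedy} over all bundle sizes is $\frac12(1-\eu^{-2})$ in the monotone case and $\frac13(1-\eu^{-3})$ in the non-monotone case.
\end{theorem}

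\begin{proof}
We give examples matching Lemma~\ref{lem-guar}. Take $\delta>0$ and an integer $M>w^2+w$ with $(w+1)/M\le\delta$. Let $K=M+w+1$ and $E=[K]\times[M]^K$, with points $(u_0,u_1,\dots,u_K)$. The bundles are
\[
O_i=\{u:u_0=i\},\qquad C_j=\{u:u_j=1\}\qquad(i,j\in[K]).
\]
Costs are $1$ and $L=K$. Label $1$ is bad and all other labels are good. Let $f=H(x,y)+\delta y$, with $H$ from case (b) or (d) of Lemma~\ref{lem-kernel}. The bundles $O_i$ cover $E$, so $f(\bo)\ge1-3\delta$.

We claim that, from any seed, each greedy step buys some $C_j$ and uses only label $1$. Suppose this holds for the first $t$ steps. Every bundle contains at most a $1/M$ fraction of $E$. So $x\le(w+1)/M\le\delta$ after any candidate next step, and $f=G_p(x+y)+\delta y$ there by~(\ref{eq-flat}). The algorithm therefore uses only label $1$, and it picks a bundle with the most unlabeled elements.

The unlabeled part of any $O_i$ is at most a fraction $\frac1K(1-\frac1M)^t$ of $E$. Since budget remains, some $C_j$ has not been bought. Condition a uniform point on lying in $C_j$ and outside the $t$ greedy bundles. It then lies in each seed bundle with probability at most $1/M$. So the unlabeled part of $C_j$ is at least a fraction $\frac1M(1-\frac1M)^t(1-\frac wM)$. This is strictly larger, because $(M-w)K>M^2$. The claim follows.

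Every run thus ends with $x\le\delta$ and $x+y\le1-(1-\frac1M)^K+\delta$. Its value is at most $G_p(1-(1-\frac1M)^K)+2\delta$. Let $M\to\infty$ and then $\delta\to0$. \qed
\end{proof}

\begin{rmk}
Take the same $f$ with singleton bundles, unit costs and $L=n\ge(w+1)/\delta$. Every run again uses only label $1$ after its seed, and ends with value at most $\frac1p+\delta$. So for the original problem of~\cite{XLZL}, no fixed enumeration depth improves the greedy ratios $\frac12$ and $\frac13$ of~\cite{W}.
\end{rmk}

\section{A randomized algorithm for \tB}\label{sec-rand}
Algorithm~\ref{alg-rand} guesses a few bundles and then applies a \emph{step rule} to a family $\mathcal B'$ of cheap bundles with normalized costs $\gamma_B$. We analyze this scheme once and then supply three rules.

Let $\bs$ be the current labeling and write $g(\ba)=f(\ba\mid\bs)$. A \emph{move} is a pair $(B,\ba)$ with $B\in\mathcal B'$ and $\varnothing\ne P(\ba)\subseteq B\setminus P(\bs)$. Given $\bs$ and a number $\lambda$, a step rule either stops or draws a random move.

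A \emph{target} for $\bs$ is a labeling $\bv\succeq\bs$ such that $P(\bv)\setminus P(\bs)$ is covered by bundles of $\mathcal B'$ of total normalized cost at most $1$. We say that a rule has \emph{rate} $h$ if the following holds for every target $\bv$, where $D=f(\bv)-f(\bs)$. If the rule stops, then $D\le0$. Otherwise each outcome $(B,\ba)$ can be assigned a target $\bv'$ for $\bs+\ba$ so that
\[
\bar g=\Ex[g(\ba)\mid B]\qquad\text{and}\qquad\bar\ell=\Ex[f(\bv)-f(\bv')\mid B]
\]
satisfy $\bar g\ge0$ and
\begin{equation}\label{eq-rate}
\Ex\bigl[(1-\lambda)\bar g-\lambda\bar\ell_+\bigr]\ge h(\lambda)\,\Ex[\gamma_B]\,D_+.
\end{equation}

\begin{algorithm}[htb]
\caption{Randomized algorithm for \tB}\label{alg-rand}
\textbf{Input:} An instance, a step rule of rate $h$, and constants $\lambda_0,\eta>0$.
\begin{algorithmic}[1]
\FOR{each affordable family $\mathcal F$ of at most $w=\lceil\eta^{-2}\rceil$ bundles}
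\STATE start a new run, buy $\mathcal F$, and let $L'$ be the remaining budget
\STATE $\bs\gets\textsc{Label}(\varnothing,\bigcup\mathcal F)$ and $\lambda\gets\lambda_0$
\STATE $\mathcal B'\gets\{B:c_B\le\eta L'\}$ and $\gamma_B\gets c_B/L'$ for $B\in\mathcal B'$
\WHILE{$\lambda>0$ and the rule draws a move $(B,\ba)$}
\STATE buy $B$, and set $\bs\gets\bs+\ba$ and $\lambda\gets(\lambda-\gamma_Bh(\lambda))_+$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} the best solution found
\end{algorithmic}
\end{algorithm}

Discarding expensive items after a guess is standard (see~\cite{KST}). Labeling the guessed part greedily follows the analysis in~\cite{XLZL}.

\begin{lemma}\label{lem-frame}
Let $0<\lambda_0\le1/\bar q$, and let $h:[0,\lambda_0]\to(0,1]$ be nonincreasing with $\int_0^{\lambda_0}d\lambda/h(\lambda)<1$. Given a polynomial-time rule of rate $h$ and a sufficiently small constant $\eta$, Algorithm~\ref{alg-rand} returns in polynomial time a feasible solution of expected value at least $(1-\eta)\lambda_0f(\bo)$.
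\end{lemma}

\begin{proof}
Each move labels a new element, so a run has at most $n$ steps. We may take $\lambda_0$ rational and round $h$ down to a fine fixed grid, so that all numbers have polynomial length.

Every step except the last lowers $\lambda$ to some $\lambda'\ge\lambda-\eta$ and has normalized cost
\[
\frac{\lambda-\lambda'}{h(\lambda)}\le\int_{\lambda'}^{\lambda}\frac{du}{h(u)}+\eta\Bigl(\frac1{h(\lambda)}-\frac1{h(\lambda')}\Bigr).
\]
The last step costs at most $\eta\le\eta/h(0)$. The total is at most $\int_0^{\lambda_0}du/h(u)+\eta/h(\lambda_0)$, which is at most $1$ for small $\eta$. This proves feasibility.

Order the pieces of $\bo$ greedily by marginal gain, and consider the run in which $\mathcal F$ consists of the first $\min\{w,r\}$ of their bundles. For $j>w$, (P1) and the greedy order give
\[
f(\bo^j\mid\bo^1+\dots+\bo^w)\le\tfrac1wf(\bo^1+\dots+\bo^w)\le\eta^2f(\bo).
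\]
At most $1/\eta$ of these later pieces have $c_{B_j}>\eta L'$. Deleting them from $\bo$ leaves a labeling $\bv$ with $f(\bv)\ge(1-\eta)f(\bo)$.

Consider the potential $W=f(\bs)+\lambda(f(\bv)-f(\bs))$. With $\bs=\varnothing$ and $\lambda=\lambda_0$, it is at least $(1-\eta)\lambda_0f(\bo)$. At Line 3, overwrite $\bv$ by the output of \textsc{Label}. This makes $\bv$ a target. Lemma~\ref{lem-ity} with $\bv=\bs$ shows that the expected gain of \textsc{Label} is nonnegative. By the same lemma, the expected change of $W$ is at least $1-\bar q\lambda_0\ge0$ times that gain.

In each later step, replace $\bv$ by $\bv'$. If $\lambda'$ and $W'$ are the new values, then
\[
\Ex[W'\mid B]=f(\bs)+\bar g+\lambda'(D-\bar g-\bar\ell)\ge W+(1-\lambda)\bar g-\lambda\bar\ell_+-\gamma_Bh(\lambda)D_+.
\]
By~(\ref{eq-rate}), $W$ is a submartingale. At the end $\lambda=0$ or $D\le0$, so $f(\bs)\ge W$. \qed
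\end{proof}

We now construct a rule of rate $1-q\lambda$ for monotone $f$ and fixed $k$ and $d$. Fix $\bs$, a number $0<\lambda<1/q$, and a linear order on $E$. For a labeling $\bb$ and $e\in P(\bb)$, let
\[
\omega_e(\bb)=g(\bb|_{\{e'\le e\}})-g(\bb|_{\{e'<e\}})\ge0.
\]
These weights sum to $g(\bb)$. By (P1), their sum over any $S\subseteq P(\bb)$ is at most $g(\bb|_S)$.

The weights of a target give one bound on the cost of overwriting its labels. A second bound comes from the new labels, which may make the old ones redundant. Call $\tau\in\mathbb R_+^{P(\ba)\times[k]}$ a \emph{certificate} for $\ba$ if every $\ba'\ne\ba$ with $P(\ba')=P(\ba)$ has an element $e$ with
\begin{equation}\label{eq-cert}
\ba'_e\ne\ba_e\qquad\text{and}\qquad g(\ba')-g(\ba'\setminus\{e\})\le\tau_{e,\ba'_e}.
\end{equation}
A certificate stays valid when each entry is rounded down to the nearest of $0$ and the at most $dk^d$ differences in~(\ref{eq-cert}). A \emph{certified move} $\mu=(B,\ba,\tau)$ is a move with a rounded certificate. There are $O_{k,d}(|\mathcal B'|)$ of them, and they can be listed. For such a $\mu$ and a move $\nu=(B',\bb)$, define
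\[
\ell(\mu,\nu)=\sum_{e\in P(\ba)\cap P(\bb):\ \ba_e\ne\bb_e}\min\{\omega_e(\bb),\tau_{e,\bb_e}\}.
\]
We write $g(\nu)$, $\gamma_\nu$ and $P(\nu)$ for the gain, cost and support of a move.

\begin{lemma}\label{lem-loss}
Let $\bv=\bs+\bb^1+\dots+\bb^m$, where $\bb^j$ is the labeling of a move $\nu_j$ and the supports are disjoint. For every certified move $\mu=(B,\ba,\tau)$,
\[
f(\bv)-f(\bv\triangleleft\ba)\le\sum_j\ell(\mu,\nu_j).
\]
\end{lemma}

\begin{proof}
Consider the elements at which $\bv$ and $\ba$ have different nonzero labels. Let $Z_1$ contain those where the minimum in $\ell$ is attained by the weight $\omega_e$, and let $Z_2$ contain the others.

Delete the labels of $Z_1$ from $\bv$ in decreasing order. When $e\in P(\bb^j)$ is deleted, all earlier elements of $\bb^j$ are still present. So the loss is at most $\omega_e(\bb^j)$ by (P1). Next give every unlabeled element of $P(\ba)$ its label from $\ba$. By monotonicity this loses nothing.

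The restriction $\ba'$ of the current labeling to $P(\ba)$ now differs from $\ba$ exactly on $Z_2$. If $Z_2\ne\varnothing$, take $e$ from~(\ref{eq-cert}) and change its label to $\ba_e$. By (P1) and monotonicity, the loss is at most $\tau_{e,\bv_e}$. Repeating this exhausts $Z_2$ and ends at $\bv\triangleleft\ba$. \qed
\end{proof}

The rule plays a zero-sum game against the unknown target. Let $\mathcal Z$ be the set of vectors $z\ge0$ on certified moves with $\sum_\mu z_\mu\gamma_\mu\le1$. Let $\Pi$ be the set of vectors $\pi\ge0$ on moves with
\[
\sum_\nu\pi_\nu\gamma_\nu\le1,\qquad\sum_{\nu:\,e\in P(\nu)}\pi_\nu\le1\quad(e\in E).
\]
The payoff is
\[
\Phi(z,\pi)=\sum_\mu z_\mu\Bigl((1-\lambda)g(\mu)-\lambda\sum_\nu\pi_\nu\ell(\mu,\nu)\Bigr)-(1-q\lambda)\sum_\nu\pi_\nu g(\nu).
\]

\begin{lemma}\label{lem-game}
There is $z\in\mathcal Z$ such that $\Phi(z,\pi)\ge0$ for all $\pi\in\Pi$.
\end{lemma}

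\begin{proof}
Both sets are polytopes and $\Phi$ is affine in each argument. By the minimax theorem, it suffices to find $z$ for a given $\pi$. We define a score for each weighted label, and then replace each move of $\pi$ by the best-scoring weighted labeling of its support.

\textbf{Step 1: scores.}
For $e\in E$, $i\in[k]$ and $x\ge0$, let $N_{e,i}(x)$ be the $\pi$-mass of the moves $(B,\bb)$ with $\bb_e=i$ and $\omega_e(\bb)>x$. Put
\[
M_{e,i}(x)=\int_0^xN_{e,i}(u)\,du=\sum_{\nu=(B,\bb):\,\bb_e=i}\pi_\nu\min\{\omega_e(\bb),x\}
\]
and $T_{e,i}(x)=(1-\lambda)x+\lambda M_{e,i}(x)$. Each $T_{e,i}$ is an increasing piecewise linear bijection of $\mathbb R_+$. Define
\[
\Lambda_e(y)=y-\lambda\sum_{i=1}^kM_{e,i}\bigl(T_{e,i}^{-1}(y)\bigr),\qquad\varphi_{e,i}(x)=\Lambda_e\bigl(T_{e,i}(x)\bigr).
\]
We claim that each score $\varphi_{e,i}$ is strictly increasing, and that for every $e$,
\begin{equation}\label{eq-score}
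\sum_{\nu=(B,\bb):\,e\in P(\bb)}\pi_\nu\,\varphi_{e,\bb_e}(\omega_e(\bb))\ \ge\ (1-q\lambda)\sum_{\nu=(B,\bb):\,e\in P(\bb)}\pi_\nu\,\omega_e(\bb).
\end{equation}

Fix $y$ outside the finitely many breakpoints. Let $m_i=N_{e,i}(T_{e,i}^{-1}(y))$ and $m=\sum_im_i$. Since $\pi\in\Pi$, we have $m\le1$. With $Q=1-\lambda+\lambda m/k$, concavity gives
\[
J(y):=\frac{d}{dy}\sum_iM_{e,i}\bigl(T_{e,i}^{-1}(y)\bigr)=\sum_i\frac{m_i}{1-\lambda+\lambda m_i}\le\frac mQ.
\]
Hence
\[
\Lambda_e'(y)=1-\lambda J(y)\ge\frac{1-\lambda-\lambda m(1-1/k)}{Q}\ge\frac{1-q\lambda}{Q}>0.
\]
So the scores are strictly increasing, and $m\Lambda_e'(y)\ge(1-q\lambda)J(y)$. Now $m$ is the $\pi$-mass of the moves containing $e$ with $T_{e,\bb_e}(\omega_e(\bb))>y$, and $\Lambda_e(0)=0$. Integrating the last inequality over $y\ge0$ therefore gives~(\ref{eq-score}).

\textbf{Step 2: certificates.}
Take a move $\nu=(B,\bb)$ and let $A=P(\bb)$. Call $(\ba,x)$ \emph{admissible} if $P(\ba)=A$, $x\in\mathbb R_+^A$, and
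\[
\sum_{e\in S}x_e\le g(\ba|_S)\qquad\text{for all }S\subseteq A.
\]
The pair $(\bb,\omega(\bb))$ is admissible. Choose an admissible pair $(\ba,x)$ maximizing $\sum_{e\in A}\varphi_{e,\ba_e}(x_e)$, and set
\[
\tau_{e,i}=T_{e,i}^{-1}\bigl(T_{e,\ba_e}(x_e)\bigr).
\]
Then $\tau_{e,\ba_e}=x_e$, and $\varphi_{e,i}(\tau_{e,i})=\varphi_{e,\ba_e}(x_e)$ for every $i$.

We claim that $\tau$ is a certificate for $\ba$. If not, some $\ba'$ with support $A$ differs from $\ba$ exactly on a set $Z\ne\varnothing$ and satisfies
\[
x'_e:=g(\ba')-g(\ba'\setminus\{e\})>\tau_{e,\ba'_e}\qquad\text{for all }e\in Z.
\]
Put $x'_e=x_e$ for $e\in A\setminus Z$. For every $S\subseteq A$, admissibility of $(\ba,x)$ and (P1) give
\[
\sum_{e\in S}x'_e\le g(\ba'|_{S\setminus Z})+\bigl(g(\ba'|_S)-g(\ba'|_{S\setminus Z})\bigr)=g(\ba'|_S).
\]
So $(\ba',x')$ is admissible. Its score is unchanged outside $Z$ and strictly larger on $Z$, a contradiction. Let $\mu(\nu)$ be the certified move obtained from $(B,\ba,\tau)$ by rounding $\tau$ down.

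\textbf{Step 3: payoff.}
Rounding does not increase $\ell$, and $g(\ba)\ge\sum_ex_e$. Hence
\begin{align*}
(1-\lambda)g(\ba)-\lambda\sum_{\nu'}\pi_{\nu'}\ell(\mu(\nu),\nu')
&\ge\sum_{e\in A}\Bigl((1-\lambda)x_e-\lambda\sum_{i\ne\ba_e}M_{e,i}(\tau_{e,i})\Bigr)\\
&=\sum_{e\in A}\varphi_{e,\ba_e}(x_e)\ \ge\ \sum_{e\in A}\varphi_{e,\bb_e}(\omega_e(\bb)).
\end{align*}
Form $z$ by moving the mass $\pi_\nu$ to $\mu(\nu)$ for every $\nu$. Costs are unchanged, so $z\in\mathcal Z$. Multiply the last display by $\pi_\nu$, sum over $\nu$, and apply~(\ref{eq-score}) to each element. This gives $\Phi(z,\pi)\ge0$. \qed
\end{proof}

\begin{theorem}\label{th-mon}
For fixed $k\ge2$, $d$ and $\varepsilon>0$, monotone \tB\ with bundles of size at most $d$ has a randomized polynomial-time algorithm with ratio $\frac1q(1-\eu^{-q})-\varepsilon$.
\end{theorem}

\begin{proof}
A vector $z$ as in Lemma~\ref{lem-game} can be found by a linear program of polynomial size, obtained by dualizing the minimum over $\Pi$. The rule stops if $z=0$. Otherwise it draws $\mu$ with probability $z_\mu/\|z\|_1$.

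Let $\bv$ be a target. Split $\bv\setminus P(\bs)$ into moves with disjoint supports and total cost at most $1$. Their indicator vector $\pi$ lies in $\Pi$, and $0\le D\le\sum_\nu\pi_\nu g(\nu)$ by (P1). If $z=0$, then $\Phi(0,\pi)\ge0$ forces $D=0$. Otherwise take $\bv'=\bv\triangleleft\ba$. Since $\ell\ge0$, Lemmas~\ref{lem-loss} and~\ref{lem-game} give
\[
\|z\|_1\,\Ex\bigl[(1-\lambda)\bar g-\lambda\bar\ell_+\bigr]\ge(1-q\lambda)D\ge(1-q\lambda)\,\|z\|_1\,\Ex[\gamma_B]\,D.
\]
So the rule has rate $1-q\lambda$. We have $\int_0^{\lambda_0}d\lambda/(1-q\lambda)<1$ for every $\lambda_0<\frac1q(1-\eu^{-q})$, and Lemma~\ref{lem-frame} applies. \qed
\end{proof}

For large bundles the labelings of a bundle cannot be listed, and we use \textsc{Label} in every step.

\begin{theorem}\label{th-large}
For every $k\ge2$ and fixed $\varepsilon>0$, \tB\ with bundles of unrestricted size has a randomized polynomial-time algorithm with ratio $\frac1q(1-\eu^{-1})-\varepsilon$ in the monotone case and $\frac12(1-\eu^{-1})-\varepsilon$ in the non-monotone case.
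\end{theorem}

\begin{proof}
The rule stops if every bundle of $\mathcal B'$ lies in $P(\bs)$, in which case $D=0$. Otherwise, for each remaining bundle $B$, let $g_B$ be the expected gain of $\textsc{Label}(\bs,B\setminus P(\bs))$, and let $\theta=\max_Bg_B/\gamma_B$.

For $P(\bb)\subseteq B\setminus P(\bs)$, Lemma~\ref{lem-ity} with $\bv=\bs+\bb$ gives $g(\bb)\le\bar qg_B$. Hence $g_B\ge0$, every target has $D_+\le\bar q\theta$, and $|g(\bb)|\le\bar qg_B$ by (P2). Fix a small $\xi>0$. By Hoeffding's inequality, polynomially many trial runs estimate all $g_B$ within factors $1\pm\xi$, except with probability at most $\xi\min_B\gamma_B/\max_B\gamma_B$.

The rule picks the bundle of largest estimated density and labels it by a fresh run. If the estimates are accurate, then $g_B\ge(1-2\xi)\theta\gamma_B$. Failures contribute at most $\xi\,\Ex[\gamma_B]$ to $\Ex[\gamma_B]$. So $\Ex[g_B]\ge(1-3\xi)\theta\,\Ex[\gamma_B]$. With $\bv'=\bv\triangleleft\ba$, Lemma~\ref{lem-ity} gives $\bar\ell_+\le(\bar q-1)g_B$. The rule therefore has rate
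\[
h(\lambda)=(1-3\xi)(1-\bar q\lambda)/\bar q.
\]
Lemma~\ref{lem-frame} applies to every $\lambda_0<\frac1{\bar q}(1-\eu^{-(1-3\xi)})$. \qed
\end{proof}

The last rule improves on the non-monotone greedy ratio by sometimes choosing between two conflicting labelings.

\begin{theorem}\label{th-non}
For every $k\ge2$ and fixed $d$, non-monotone \tB\ with bundles of size at most $d$ has a randomized polynomial-time algorithm with ratio $0.385$.
\end{theorem}

\begin{proof}
Choose a move $(B,\ba)$ with $P(\ba)=A:=B\setminus P(\bs)$ that maximizes $g(\ba)/\gamma_B$. By (P1) and (P3), $g(\ba)\ge\gamma_BD_+$ for every target. The rule stops if there is no move or $g(\ba)=0$.

Call a labeling \emph{opposed} if its support lies in $A$ and it agrees with $\ba$ at no element of $A$. Let $\ba'$ be an opposed labeling of largest gain, and write $g(\ba')=y\,g(\ba)$ with $0\le y\le1$. For a target $\bv$, let $\bu=\bv\setminus A$, and let $\bv'$ be $\bu$ plus the labeling played.

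\textbf{Case 1: $y\le\frac{1+\lambda}{1+3\lambda}$.}
Play $\ba$. Let $\bb=\bv\sqcap\ba$. Passing from $\bv$ to $\bu+\bb$ removes an opposed labeling, so it loses at most $y\,g(\ba)$ by (P1). Passing from $\bu+\bb$ to $\bu+\ba$ loses at most $y\,g(\ba)$ by (P2) and (P1). The left side of~(\ref{eq-rate}) is thus at least $(1-\lambda-2\lambda y)\,g(\ba)$.

\textbf{Case 2: $y>\frac{1+\lambda}{1+3\lambda}$.}
Here $\ba'\ne\varnothing$. Play $\ba$ or $\ba'$ with probability $\frac12$ each. Extend $\ba'$ to an opposed labeling $\ba''$ with support $A$. By (P1) and the choice of $\ba'$,
\[
f(\bu+\ba'')-f(\bu+\ba')\le g(\ba'')-g(\ba')\le0.
\]
With (P2), this gives $f(\ba\mid\bu)+f(\ba'\mid\bu)\ge0$. Hence $\bar\ell\le f(\bv)-f(\bu)\le g(\ba)$. The left side of~(\ref{eq-rate}) is thus at least $\bigl((1-\lambda)\frac{1+y}2-\lambda\bigr)g(\ba)$.

In both cases the coefficient of $g(\ba)$ is at least $h(\lambda)=\frac{1-5\lambda^2}{1+3\lambda}$, so the rule has rate $h$. For $\lambda_0=0.386$,
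\[
\int_0^{\lambda_0}\frac{d\lambda}{h(\lambda)}=\frac1{2\sqrt5}\ln\frac{1+\sqrt5\lambda_0}{1-\sqrt5\lambda_0}-\frac3{10}\ln(1-5\lambda_0^2)<0.995.
\]
Lemma~\ref{lem-frame} with a small $\eta$ gives the ratio $0.385$. \qed
\end{proof}

\end{document}
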